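# Nonparametric Discrimination: In Convex Classes, as Hard as Density Estimation to within a Sharp Factor log\* n

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two populations have unknown densities in the same convex class, and $n$ observations are available from each. We compare the minimax $L^1$ risk of estimating a density in the class with the minimax amount by which the sum of the two probabilities of misclassification exceeds its value for known densities. For every convex class of densities, the second quantity is at most twice the first, and the first is at most $C\log^* n$ times the second. Here $C$ is an absolute constant and $\log^*$ is the inverse of the tower function. The factor $\log^* n$ is attained, up to a constant. It disappears when either quantity has a rate $n^{-\alpha}(\log n)^\beta$ tending to zero.

## 1. Introduction

An observation $Z$ has come from one of two populations, with densities $f$ and $g$, and we must say which. When the densities are known, the sum of the two probabilities of error is minimized by the likelihood ratio procedure $L(1)$, which chooses the density that is larger at $Z$. Suppose we know only that $f$ and $g$ belong to a class $\mathcal F$, and that we have samples

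$$X_1,\dots,X_m \ \text{ from } f,\qquad Y_1,\dots,Y_n\ \text{ from } g .$$

Fix and Hodges [1] proposed to estimate the densities nonparametrically and to substitute the estimates in the likelihood ratio. They proved that consistent estimation yields consistent discrimination. They also defined uniform consistency, and gave conditions under which it passes from estimation to discrimination in a parametric class. Their reduction raises three converse questions.

(i) For which classes is uniformly consistent discrimination possible?

(ii) When it is possible, can it be done at a faster rate than the densities can be estimated?

(iii) At a given sample size, by how large a factor can discrimination be the easier problem?

Consistency without uniformity requires no assumption on distributions in Euclidean space (Stone [2]). Uniform consistency does require one [3, Chapter 7].

On (ii), a common view, urged by Vapnik [4], is that density estimation is a needlessly hard intermediate step. There is support for this view. For a fixed distribution, the excess error of a substitution rule is of smaller order than the root mean square error of the consistent estimate it uses [3, Section 6.7]. Mammen and Tsybakov [5] obtain rates from assumptions on the set $\{f\ge g\}$ and on the size of $|f-g|$, without smoothness of the densities.

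The closest earlier results point the other way. Marron [6] found that, for smooth densities and a risk averaged over the prior probabilities, the best rate of discrimination is that of density estimation. Yang [7] proved that classification and estimation of the conditional probability have the same minimax rate under a sufficient condition, satisfied by Besov, Lipschitz and bounded variation classes. Gerber and Polyanskiy [8] found, for several particular classes, that classifying a sample of the least possible size requires enough training observations to estimate the distributions. Each of these results uses special structure in the class. We know of no earlier answer to (iii).

We answer the three questions for all *convex* classes of densities, that is, classes closed under mixing. No smoothness, boundedness or entropy condition is imposed, and the sample space needs no topology. Examples are the densities in a Hölder, Sobolev or Besov ball, the monotone densities on an interval, and all mixtures of a given family. Throughout, discrimination is judged by the sum of the two errors, estimation by the $L^1$ distance, and both by the worst case in the class.

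Let $R_n$ be the minimax risk of estimation, and let $D_{n,n}$ be the minimax excess error over $L(1)$. These are defined in Section 2. In Section 3 we prove that, for every convex class and $n\ge3$,

$$\tfrac12 D_{n,n}\ \le\ R_n\ \le\ C\,\big(D_{n,n}+D_{2n,2n}+D_{4n,4n}+D_{16n,16n}+D_{65536n,65536n}+\cdots\big).$$

The multipliers are $t_0=1$, $t_{s+1}=2^{t_s}$, and the sum stops at $s=\log^* n$, the least $s$ with $t_s\ge n$. Thus, in a convex class, no procedure improves on the worst-case excess of substitution, used with nearly minimax estimates, by more than a constant times $\log^* n$.

Section 4 treats (i) and (ii). A convex class admits uniformly consistent discrimination exactly when it is totally bounded in $L^1$. If either problem has a rate $n^{-\alpha}(\log n)^\beta$ tending to zero, the other has the same rate.

Section 5 completes the answer to (iii). We construct convex classes in which discrimination is easier by a factor of order $\log^* n$. The largest possible value of $R_n/D_{n,n}$ over convex classes is therefore of exactly this order.

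## 2. The notions of excess and risk

Let $\mathcal F$ be a nonempty class of probability densities with respect to a $\sigma$-finite measure $\mu$, and write $\|\cdot\|$ for the norm of $L^1(\mu)$. Passing to an equivalent measure does not alter these distances, so in Sections 2 to 4 we take $\mu$ to be a probability measure. The letters $C$ and $c$ denote positive absolute constants.

A *procedure* is a measurable function $\varphi$ of the samples and of $z$, with values in $[-1,1]$. It assigns $z$ to the first population with probability $(1+\varphi)/2$. The sum of its two probabilities of error is $1-\frac12E\int\varphi(f-g)\,d\mu$. This exceeds the corresponding sum for $L(1)$ by

$$e(\varphi;f,g)=\tfrac12\Big(\|f-g\|-E\int\varphi\,(f-g)\,d\mu\Big). \tag{1}$$

An *estimate* is a real measurable function $\hat f$ of a sample and of $z$. Further randomization helps in neither problem, since the loss is linear in $\varphi$ and convex in $\hat f$.

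**Definition 1.** The *minimax excess* for samples of sizes $m$ and $n$ is
$$D_{m,n}=\inf_\varphi\ \sup_{f,g\in\mathcal F}e(\varphi;f,g).$$
We say that $\mathcal F$ admits *uniformly consistent discrimination* if $D_{n,n}\to0$.

**Definition 2.** The minimax excess *when one population is known* is
$$d_n=\sup_{g\in\mathcal F}\ \inf_\varphi\ \sup_{f\in\mathcal F}e(\varphi;f,g),$$
where $\varphi$ may depend on $g$ and uses $n$ observations from $f$.

**Definition 3.** The *minimax risk* of estimation from $n$ observations is
$$R_n=\inf_{\hat f}\ \sup_{f\in\mathcal F}E\|\hat f-f\| .$$

Definition 1 concerns performance, whereas uniform consistency in [1] requires agreement with the decisions of the likelihood ratio procedure. Uniform agreement with $L(1)$ is impossible in a convex class with two members. Indeed, interchanging two nearby densities on a segment reverses $L(1)$ wherever they differ, and hardly changes the law of the observations.

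The three quantities do not increase with the sample sizes. The substitution procedure takes $\varphi=1$ where $\hat f\ge\hat g$ and $\varphi=-1$ elsewhere. Where this sign is wrong, $|f-g|\le|\hat f-f|+|\hat g-g|$. Therefore

$$e(\varphi;f,g)\le E\|\hat f-f\|+E\|\hat g-g\| . \tag{2}$$

A sample from a known density can be simulated, and the two populations play symmetric parts. Hence

$$d_n\le D_{m,n}\le 2R_n\qquad(m\ge n). \tag{3}$$

We shall work with prior distributions $\pi$ of finite support in $\mathcal F$. Draw $f$ from $\pi$, and then draw $X_1,X_2,\dots$ independently from $f$. Put

$$M_k(z)=E\big(f(z)\mid X_1,\dots,X_k\big),\qquad v_k(z)=E\big(|f(z)-M_k(z)|\ \big|\ X_1,\dots,X_k\big),$$

$$r_k(\pi)=\int Ev_k\,d\mu=E\|f-M_k\|.$$

We call $v_k(z)$ the *spread* at $z$. If $\mathcal F$ is convex, the posterior mean $M_k$ belongs to $\mathcal F$.

For an integrable $\xi$, a $\sigma$-field $\mathcal G$ and a $\mathcal G$-measurable $u$, the triangle and Jensen inequalities give

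$$E\big(|\xi-E(\xi\mid\mathcal G)|\ \big|\ \mathcal G\big)\le 2E\big(|\xi-u|\ \big|\ \mathcal G\big). \tag{4}$$

Thus every estimate based on at most $k$ observations has average risk at least $r_k(\pi)/2$. In particular, $r_k(\pi)\le2r_{k'}(\pi)$ when $k'\le k$.

The next lemma is a form of the minimax theorem of decision theory (compare [9]). We prove it because no compactness is assumed.

**Lemma 1.** *Let $r_n=\sup_\pi r_n(\pi)$. Then $r_n/2\le R_n\le r_n$.*

*Proof.* The first inequality was just noted. For the second, fix a finite $\mathcal F_0\subset\mathcal F$ and $\eta>0$, and consider estimates whose values are probability densities. The vectors indexed by $\mathcal F_0$ which dominate the risk vector of some such estimate form a convex set. This set contains a vector with all coordinates below $r_n+\eta$. Otherwise a separating hyperplane would give a prior under which even the posterior mean has risk at least $r_n+\eta$.

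We thus obtain a net of density-valued estimates $\hat f_i$, indexed by the pairs $(\mathcal F_0,\eta)$, such that $\limsup_iE\|\hat f_i-f\|\le r_n$ for each $f\in\mathcal F$. By weak compactness, pass to a subnet along which $\min(\hat f_i,K)$ converges weakly in $L^2(\mu^{n+1})$ for every positive integer $K$. Call the limit $u_K$. Then $0\le u_1\le u_2\le\cdots$, and $\int u_K(x;z)\,d\mu(z)\le1$ for almost every sample $x$. Let $u=\lim u_K$ and
$$\hat f=u+1-\int u\,d\mu(z).$$
This is a probability density in $z$, and $\hat f\ge u_K$.

For fixed $f\in\mathcal F$, the functional $w\mapsto E\int(\min(f,K)-w)_+\,d\mu$ is convex and norm continuous on $\{0\le w\le K\}$. It is therefore weakly lower semicontinuous. Its value at $\min(\hat f_i,K)$ is at most $E\int(f-\hat f_i)_+\,d\mu=\frac12E\|\hat f_i-f\|$. Hence $E\int(\min(f,K)-\hat f)_+\,d\mu\le r_n/2$. Letting $K\to\infty$ gives $E\|\hat f-f\|\le r_n$. ∎

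**Lemma 2.** *If $\mathcal F$ is convex and $N\ge n$, then $R_N\ge nR_n/(8N)$.*

*Proof.* Fix $f_0\in\mathcal F$, put $\lambda=n/(2N)$, and draw $f$ from $\pi$. Take $N$ observations from $(1-\lambda)f_0+\lambda f$. An estimate of this mixture gives an estimate of $f$ with $1/\lambda$ times the loss. Condition on which observations came from $f$, and on the values of the others. With probability at least $1/2$, at most $n$ came from $f$. Hence $R_N\ge\lambda r_n(\pi)/4$, and Lemma 1 completes the proof. ∎

## 3. Discrimination and estimation in the convex case

The idea is as follows. Suppose that the posterior spread is still large after many observations. Let the known population be the posterior mean, and let the unknown population be the true density. If further observations move the posterior mean by only a small fraction of the spread, the sign of $f-g$ remains in doubt, and every procedure has a large excess.

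The difficulty is that a martingale bounded only in $L^1$ can move by its whole spread at every step. Lemma 3 shows that it cannot do so often while the spread keeps the same order of magnitude. Lemma 4 deals with the large orders of magnitude by mixing many independent copies of the problem. A sufficiently rare and large spread survives the mixing, while each copy receives only a small share of the new observations.

**Lemma 3.** *Let $\xi$ be integrable and let $\mathcal G_0\subset\mathcal G_1\subset\cdots$ be $\sigma$-fields. Put $M_k=E(\xi\mid\mathcal G_k)$, $v_k=E(|\xi-M_k|\mid\mathcal G_k)$ and $a=Ev_0$. For every $\lambda>0$,*

$$\sum_{k\ge1}P\big\{\lambda\le v_k<2\lambda,\ |M_k-M_{k-1}|>\lambda/8\big\}\le 2^{16}\,a/\lambda .$$

*Proof.* Let $\tau_1<\tau_2<\cdots$ be the times at which the displayed event occurs, with $\tau_i=\infty$ if there are fewer than $i$ of them. These are stopping times. By (4), $v_k\le2E(|\xi-M_0|\mid\mathcal G_k)$. Doob's maximal inequality therefore gives $P\{\tau_1<\infty\}\le2a/\lambda$.

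We use Burkholder's inequality [10, Theorem 3.1]: if a martingale is bounded in $L^1$ by $b$, the square root of the sum of its squared increments exceeds $y$ with probability at most $3b/y$. Apply it to
$$(M_{k+p}-M_k)\,1\{\tau_i=k\},\qquad p\ge0,$$
for which we may take $b=2\lambda P\{\tau_i=k\}$. If $\tau_i=k$ and the event occurs $96^2$ more times, the square root exceeds $12\lambda$. Summing over $k$, we obtain
$$P\{\tau_{i+96^2}<\infty\}\le\tfrac12P\{\tau_i<\infty\}.$$
The sum in the lemma equals $\sum_iP\{\tau_i<\infty\}$, and so is at most $2\cdot96^2\cdot2a/\lambda\le2^{16}a/\lambda$. ∎

We return to the notation of Section 2. Fix a prior $\pi$ and a positive integer $N$, and put $a(z)=Ev_N(z)$. The argument $z$ will usually be omitted. By (4) and Jensen's inequality,

$$E|M_{k'}-M_k|\le Ev_k\le2a\qquad(N\le k\le k'). \tag{5}$$

**Lemma 4.** *Let $\mathcal F$ be convex. Let $n$ and $j$ be positive integers, let $\ell=\lfloor2n/j\rfloor$, and let $k\ge N+\ell$. Then*

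$$\int E\Big[v_k\,1\big\{v_k>64(j-1)a,\ \ |M_k-M_{k-\ell}|\le v_k/8\big\}\Big]\,d\mu\ \le\ 16\,d_n .$$

*Proof.* Take $j$ independent copies $(f^i,X^i_1,X^i_2,\dots)$ of the experiment with prior $\pi$, and set
$$\bar f=\frac1j\sum_{i=1}^jf^i,\qquad g=\frac1j\sum_{i=1}^jM^i_{k-\ell}.$$
Both belong to $\mathcal F$. Let $\mathcal S$ be the $\sigma$-field generated by the first $k-\ell$ observations of each copy. It determines $g$.

Independently of everything else, draw $n$ independent labels uniformly from $\{1,\dots,j\}$. At each occurrence of the label $i$, take the next observation of copy $i$, beginning with $X^i_{k-\ell+1}$. Given $\mathcal S$ and the $f^i$, the observations so taken are a sample of size $n$ from $\bar f$.

Let $n_i$ be the number of occurrences of $i$, and put $k_i=k-\ell+\max(\ell,n_i)$. Let $\mathcal H$ be generated by the labels and the first $k_i$ observations of each copy $i$. It determines both $g$ and the sample. Write
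$$\Delta_i=M^i_{k_i}-M^i_{k-\ell},\qquad \Delta=\sum_i\Delta_i,\qquad W_i=f^i-M^i_{k_i},\qquad V_i=v^i_{k_i}.$$
Then $j(\bar f-g)=\Delta+\sum_iW_i$. Given $\mathcal H$, the $W_i$ are independent, with mean zero and mean absolute value $V_i$. By Jensen's inequality, at each $z$,
$$jE(\bar f-g\mid\mathcal H)=\Delta,\qquad jE\big(|\bar f-g|\ \big|\ \mathcal H\big)\ge\max\Big(|\Delta|,\ \max_iV_i-|\Delta|\Big).$$
Consequently every $\mathcal H$-measurable $\varphi$ with $|\varphi|\le1$ satisfies
$$jE\big(|\bar f-g|-\varphi\,(\bar f-g)\ \big|\ \mathcal H\big)\ge\Big(\max_iV_i-2|\Delta|\Big)_+ .$$

Fix the observations generating $\mathcal S$, and apply this inequality to procedures that are nearly minimax for the resulting $g$. The right side does not involve the procedure. Averaging first given $\mathcal S$ and then over $\mathcal S$, we find from (1) that

$$2j\,d_n\ge\int E\Big(\max_iV_i-2|\Delta|\Big)_+\,d\mu . \tag{6}$$

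Now fix $z$. Let $A_i$ be the event on which the following four conditions hold:
$$n_i\le\ell,\qquad V_i>64(j-1)a,\qquad|\Delta_i|\le V_i/8,\qquad\sum_{p\ne i}(V_p+|\Delta_p|)\le8(j-1)a .$$
The second and fourth conditions make the $A_i$ disjoint. On $A_i$ we have
$$V_i-2|\Delta|\ge V_i-V_i/4-16(j-1)a\ge V_i/2 .$$

The first condition has probability at least $1/2$ by Markov's inequality, and it implies $k_i=k$. Given the labels, the fourth condition is independent of copy $i$, and has probability at least $1/2$ by (5) and Markov's inequality. Hence $E[V_i1_{A_i}]$ is at least one quarter of the integrand in the lemma. The integrand in (6) is therefore at least $j/8$ times the integrand in the lemma, and the result follows. ∎

We now use a different number of copies for each range of the spread.

**Lemma 5.** *Let $\mathcal F$ be convex. Let $1=j_0<j_1<\dots<j_S$ and $n_0,\dots,n_S$ be positive integers, and put $\ell_s=\lfloor2n_s/j_s\rfloor$. If $\ell_S=0$ and*

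$$N\ge2^{29}\sum_{s<S}\ell_s\log_2j_{s+1}, \tag{7}$$

*then $R_N\le3072\sum_{s=0}^Sd_{n_s}$.*

*Proof.* Fix $\pi$, and let $a=Ev_N$ as above. We shall average over $k=2N+1,\dots,3N$. By (7), $\ell_s\le N$, so $k\ge N+\ell_s$ for all these $k$. By (5), points where $a=0$ contribute nothing.

Divide the values of $v_k/a$ above $2^{-8}$ into $S+1$ ranges. The range numbered $s$ consists of those lying in $\big(64(j_s-1),\,64(j_{s+1}-1)\big]$, where $j_{S+1}=\infty$. When $v_k/a$ lies in range $s$, call the time $k$ *quiet* if $|M_k-M_{k-\ell_s}|\le v_k/8$. We bound the average of $\int Ev_k\,d\mu$ in three parts.

First, the values $v_k\le2^{-8}a$ contribute at most $2^{-8}r_N(\pi)$.

Second, the quiet times in range $s$ contribute at most $16d_{n_s}$, by Lemma 4.

Third, consider the times which are not quiet. There are none in a range with $\ell_s=0$, and in particular none in range $S$. Fix $z$, $\lambda>0$, and $s<S$ with $\ell_s\ge1$. Divide the times $k$ into residue classes modulo $\ell_s$. For a class whose first member is $k_0$, apply Lemma 3 to $\xi=f(z)$ and the $\sigma$-fields generated by the first
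$$N,\quad k_0-\ell_s,\quad k_0,\quad k_0+\ell_s,\quad\dots$$
observations. Adding over the classes gives
$$\frac1N\sum_kE\Big[v_k\,1\big\{\lambda\le v_k<2\lambda,\ |M_k-M_{k-\ell_s}|>v_k/8\big\}\Big]\le\frac{2^{17}\ell_s\,a}{N}.$$
In range $s$ we have $2^{-8}a<v_k\le64j_{s+1}a$. These values are covered by at most $15+\log_2j_{s+1}\le16\log_2j_{s+1}$ intervals $[\lambda,2\lambda)$. Add over the intervals and over $s$, use (7), and integrate in $z$. The third part is then at most $2^{-8}r_N(\pi)$.

Since $r_k(\pi)\ge r_{3N}(\pi)/2$ and $r_N(\pi)\le2R_N$, the three bounds give
$$\tfrac12r_{3N}(\pi)\le\tfrac1{64}R_N+16\sum_sd_{n_s}.$$
By Lemmas 1 and 2, the supremum of the left side over $\pi$ is at least $R_{3N}/2\ge R_N/48$. As $\frac1{48}-\frac1{64}=\frac1{192}$, the lemma follows. ∎

**Theorem 6.** *There is an absolute constant $C$ such that, for every convex class of densities and all $m\ge n\ge3$,*

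$$R_n\le C\sum_{s=0}^{\log^*n}d_{nt_s}, \tag{8}$$

$$R_N\le C\,d_n\quad\text{whenever }N\ge Cn\log n, \tag{9}$$

$$\frac{R_n}{C\log^*n}\ \le\ D_{m,n}\ \le\ 2R_n . \tag{10}$$

*Proof.* In Lemma 5 take $S=\log^*n$, $j_s=t_s^3$ and $n_s=nt_s$. Then $\ell_s\le2n/t_s^2$, and $\ell_S=0$ because $t_S\ge n\ge3$. Since $\log_2j_{s+1}=3t_s$, the sum in (7) is at most $6n\sum_s1/t_s\le12n$. We may therefore take $N=12\cdot2^{29}n$. Lemma 2 bounds $R_n$ by a constant times $R_N$, and (8) follows.

For (9), take $S=1$, $j_1=2n+1$ and $n_0=n_1=n$, so that $\ell_0=2n$ and $\ell_1=0$.

Finally, (10) follows from (8), (3) and $d_{nt_s}\le d_n$. ∎

*Remarks.* (1) The lower bounds hold even when one population is known exactly. No restriction on the ratio of the sample sizes is needed.

(2) Convexity cannot be dropped. For each finite binary string $\theta$, let an observation from $f_\theta$ be $\theta$ with each digit independently replaced by a blank with probability $1/2$. Distinct members of this class are at distance at least $1$. For fixed $n$, the probability of identifying a random string tends to zero as its length increases. Hence $R_n\ge1/2$ for every $n$.

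Discrimination in this class is nevertheless easy. Strings of different lengths are told apart at once. For equal lengths, decide by any digit shown in $Z$ at which the samples reveal a difference between the populations, and toss a coin if there is none. If $Z$ shows no digit at which the populations differ, then $f(Z)=g(Z)$. If it shows one, that digit appears in both samples with probability at least $1-2^{1-n}$. Hence $D_{n,n}\le2^{1-n}$.

(3) The equal weighting of the two errors also matters. For any other weighting, the best procedure ignores $Z$ whenever all ratios $f/g$ are uniformly close enough to $1$, however large the class may be.

(4) The constants are large, and we have made no attempt to reduce them.

## 4. Uniform consistency and rates

We first answer question (i).

**Theorem 7.** *For a convex class of densities the following are equivalent:*

(a) *the class admits uniformly consistent discrimination;*

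(b) $R_n\to0$;

(c) *the class is totally bounded in $L^1$.*

*Proof.* By (3) and (9), (a) and (b) are equivalent. That (c) implies (b) is the theorem of Yatracos [11] on minimum distance estimates. Assume (b). Capital letters will denote the distributions belonging to densities.

We show first that $\mathcal F$ is uniformly integrable, by an argument of Assouad's type [12]. If it is not, there is $\delta>0$ such that sets of arbitrarily small $\mu$-measure receive mass at least $3\delta$ from members of $\mathcal F$. Put $j=2n$. Starting from any $f_0\in\mathcal F$, choose successively $f_i\in\mathcal F$ and sets $A_i$, for $1\le i\le j$, such that
$$F_i(A_i)\ge3\delta,\qquad F_p(A_i)\le\delta/j\quad(p<i).$$
The sets $A_i'=A_i\setminus\bigcup_{p>i}A_p$ are disjoint, and $F_i(A_i')-F_0(A_i')\ge\delta$.

Let $\sigma_1,\dots,\sigma_j$ be independent fair binary digits, and sample from
$$f=\frac1j\sum_i\big(\sigma_if_i+(1-\sigma_i)f_0\big).$$
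Disclose which terms supplied the $n$ observations, and the digits of those terms. At least $n$ digits remain independent and fair. Changing such a digit $\sigma_i$ changes $F(A_i')$ by at least $\delta/j$, so any estimate has expected $L^1$ error at least $\delta/(2j)$ on $A_i'$. Thus $R_n\ge\delta/4$ for all $n$, contrary to (b).

Now suppose that $f_1,f_2,\dots\in\mathcal F$ are at mutual distances greater than $2\varepsilon$. By (b), for some $n$ there is an estimate with risk below $\varepsilon/2$ throughout $\mathcal F$. The sets of samples $H_i=\{\|\hat f-f_i\|\le\varepsilon\}$ are disjoint, so $\mu^n(H_i)\to0$. But for every $K$,
$$\tfrac12\le F_i^n(H_i)\le n\,F_i\{f_i>K\}+K^n\mu^n(H_i).$$
By uniform integrability, $K$ can be chosen to make the first term on the right less than $1/4$ for all $i$. This is a contradiction, and (c) follows. ∎

Next we answer question (ii). Write $a_n\asymp b_n$ if the ratio is bounded away from zero and infinity for large $n$.

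**Theorem 8.** *Let $\mathcal F$ be convex, and let $\rho_n=n^{-\alpha}(\log n)^\beta$, where either $\alpha>0$, or $\alpha=0$ and $\beta<0$. Then $D_{n,n}=O(\rho_n)$ if and only if $R_n=O(\rho_n)$. Likewise, $D_{n,n}\asymp\rho_n$ if and only if $R_n\asymp\rho_n$.*

*Proof.* In view of (3), it suffices to prove two implications: $d_n=O(\rho_n)$ implies $R_n=O(\rho_n)$, and $R_n\asymp\rho_n$ implies $\rho_n=O(d_n)$.

Let $\alpha>0$. There is a constant $A$ with $\rho_{nt}\le At^{-\alpha/2}\rho_n$ for $n\ge3$ and $t\ge1$. The series $\sum_st_s^{-\alpha/2}$ converges, so the first implication follows from (8). For the second, use $d_{nt_s}\le2R_{nt_s}$ in the terms of (8) with $s>s_0$. For a sufficiently large fixed $s_0$ and all large $n$, these terms contribute at most $R_n/2$. Hence $R_n\le2C(s_0+1)d_n$.

Let $\alpha=0$. For large $n$, (9) gives $R_{n^2}\le Cd_n$. Both implications follow, since $\rho_{n^2}\asymp\rho_n$ and $R_n$ is nonincreasing. ∎

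The comparison also applies to the problem studied by Yang [7]. There one observes $n$ independent pairs $(U,\varepsilon)$. The variable $U$ has a known distribution $\nu$, the label $\varepsilon$ is $\pm1$, and the function $h(u)=E(\varepsilon\mid U=u)$ belongs to a class $\mathcal K$. Let $R_n'$ be the minimax $L^1(\nu)$ risk for $h$. Let $D_n'$ be the minimax excess probability of misclassification over the Bayes rule.

**Theorem 9.** *Let $\mathcal K$ be a convex class of measurable functions with values in $[-1,1]$, and suppose that $\mathcal K=-\mathcal K$. Then, for $n\ge3$,*
$$D_n'\le R_n'\le C\sum_{s=0}^{\log^*n}D'_{nt_s}.$$

*Proof.* A classifier $\psi$ has excess $\frac12(\|h\|-E\int\psi h\,d\nu)$. The first inequality therefore follows by substitution, as in (2).

For the second, consider the convex class of densities $f_h(u,y)=1+yh(u)$, taken with respect to the product of $\nu$ and the uniform law on $\{-1,1\}$. An estimate $\hat f$ gives $\hat h(u)=\frac12\big(\hat f(u,1)-\hat f(u,-1)\big)$ with no greater loss. Thus $R_n'\le R_n$.

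Suppose that $h_0\in\mathcal K$ is known and that we have a sample from $f_h$. Replace each label, with probability $1/2$, by a new one with mean $-h_0(U)$. The new sample has regression function $(h-h_0)/2$, which lies in $\mathcal K$. From a classifier $\psi$ trained on it, form $\varphi(u,y)=y\psi(u)$. Then $e(\varphi;f_h,f_{h_0})$ is twice the excess of $\psi$. Hence $d_n\le2D_n'$, and (8) applies. ∎

The condition $\mathcal K=-\mathcal K$ says that the assumptions are unchanged when the two labels are interchanged.

## 5. Classes in which discrimination is easier

Theorem 8 might suggest that the factor $\log^*n$ in (10) is a defect of the proof. We now show that it is necessary, even when both populations are unknown.

**Theorem 10.** (a) *For every sufficiently large $n$ there is a convex class on a finite sample space for which*
$$R_n\ge\frac18,\qquad D_{n,n}\le\frac{66}{\log^*n}.$$

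(b) *There is a single totally bounded convex class, on a countable sample space, such that $R_n>0$ and $D_{n,n}\le CR_n/\log^*n$ for infinitely many $n$.*

*Proof.* The sample space will have $S$ levels of equal mass, with $S$ of order $\log^*n$, and a small additional part which supplies clues. The clues are too few to identify a distribution. They do, however, permit us to discriminate on each level almost as well as $L(1)$ does on the preceding level. The losses then cancel in pairs, except for one level's worth. The clues are values of polynomials, as in the codes of Reed and Solomon [13] and the usual randomized test for equality of two strings [14].

*The class.* Define
$$K_0=1,\qquad B_{s+1}=2^{20K_s},\qquad K_{s+1}=K_sB_{s+1}.$$
Suppose $n\ge K_3$, and let $S\ge1$ be the largest integer with $K_{S+2}\le n$. We have $K_s\ge s+1$, and hence $K_{S+1}\ge SK_S$. Also $K_1\le t_5$, and $K_{s+1}\le2^{2^{K_s}}$ for $s\ge1$, so that $K_s\le t_{2s+3}$. It follows that

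$$n\ge2^{20SK_S},\qquad\log^*n\le2S+9\le11S. \tag{11}$$

Take a tree of depth $S$ in which each node of level $s-1$ has $B_s$ children. Level $s$ then has $K_s$ nodes. Let $\mathbb F$ be a finite field with $q\ge6\cdot2^{nK_S}$ elements. Put $e_S=1$ and $e_{s-1}=e_sB_s/2$, so that $K_se_s=2^se_0$.

A node of level $s$ will carry a value in $\mathbb F^{e_s}$. A value at level $s-1$ is read as a polynomial of degree less than $B_s/2$ with coefficients in $\mathbb F^{e_s}$. The children receive the values of this polynomial at $B_s$ fixed distinct points of $\mathbb F$. A value $\theta\in\mathbb F^{e_0}$ at the root thus determines a value $\theta_u$ at each node $u$. Two different values at a node induce different values at more than half of its children.

For $1\le s\le S$, let $I_s$ be the set of pairs $(u,b)$ with $u$ a node of level $s$ and $b\in\mathbb F^{e_s}$. Let $\Omega_s=\{-1,1\}^{I_s}$. Let $P_s^\theta$ be the distribution on $\Omega_s$ whose density with respect to the uniform law is

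$$\prod_{u\text{ of level }s}(1+\omega_{u,\theta_u}). \tag{12}$$

Under $P_s^\theta$ the coordinates $\omega_{u,\theta_u}$ equal $1$, and the others are independent fair signs.

The sample space is the disjoint union of $\Omega_1,\dots,\Omega_S$ and the set of clues $I=I_1\cup\dots\cup I_S$. For each node $u$ of level $s\ge1$, the distribution $F_\theta$ gives mass $8^{-s}/n$ to the clue $(u,\theta_u)$. The total mass of the clues is
$$\eta=\frac1n\sum_{s=1}^S8^{-s}K_s\le\frac{K_S}n\le\frac1{2S}.$$
On $\Omega_s$ we set $F_\theta=(1-\eta)P_s^\theta/S$. The class $\mathcal F$ consists of all mixtures of the $F_\theta$.

*Estimation.* Let $\theta\ne\theta'$. At every level there is a node $u$ with $\theta_u\ne\theta'_u$. The event $\omega_{u,\theta_u}=1$ has probability $1$ under $P_s^\theta$ and probability $1/2$ under $P_s^{\theta'}$. Hence $\|F_\theta-F_{\theta'}\|\ge1-\eta\ge1/2$, and an estimate with loss less than $1/4$ identifies $\theta$. We show that, when $\theta$ is uniformly distributed, no guess is correct with probability greater than $1/2$.

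Let $F_*$ give each $\Omega_s$ and each $I_s$ the same mass as $F_\theta$ does, but spread uniformly. The ratio $dF_\theta/dF_*$ is at most $2^{K_S}$ on $\Omega_s$, and at most $q^{e_s}$ on $I_s$.

Give an observation in $I_s$ the weight $e_s$, and give all other observations weight zero. The expected total weight of a sample of size $n$ is
$$\sum_s8^{-s}K_se_s=e_0\sum_s4^{-s}\le e_0/3 .$$
So the total weight reaches $e_0$ with probability at most $1/3$. On samples of smaller weight, the likelihood ratio with respect to $F_*^n$ is at most $2^{nK_S}q^{e_0-1}$. There are $q^{e_0}$ values of $\theta$, and they are guessed on disjoint sets of samples. The probability of a smaller weight together with a correct guess is therefore at most $2^{nK_S}/q\le1/6$. This proves $R_n\ge1/8$.

*The procedure.* Let $Q$ be the set of clues that occur among the first $\lfloor n/2\rfloor$ observations of either sample. Form a partition $\mathcal P$ of the sample space as follows. The set $I$ is one cell, and each $\Omega_s$ is divided according to the coordinates indexed by $Q\cap I_s$. Using the remaining observations, assign $Z$ to the population which has more of them in the cell of $Z$, and to the first population in case of a tie.

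Let the populations $F$ and $G$ have mixing distributions $w$ and $w'$. Write $P_s^w$ and $P_s^{w'}$ for the corresponding mixtures on $\Omega_s$, and put $\delta_s=\|P_s^w-P_s^{w'}\|$. Then

$$\|F-G\|\le2\eta+\frac{1-\eta}S\sum_{s=1}^S\delta_s . \tag{13}$$

For a signed measure, let $\|\cdot\|_{\mathcal P}$ be the sum of the absolute masses of the cells. The main point is the inequality

$$E\,\|P^w_{s+1}-P^{w'}_{s+1}\|_{\mathcal P}\ \ge\ \delta_s-6\cdot2^{-K_s}\qquad(1\le s<S). \tag{14}$$

To prove it, write $K=K_s$, $B=B_{s+1}$ and $\tau=8^{-K}$. Call $(u,b)\in I_s$ *heavy* if the event $\theta_u=b$ has probability at least $\tau$ under $w$ or under $w'$. There are at most $2K/\tau$ heavy pairs. Let $T(\theta)$ be the set of heavy pairs of the form $(u,\theta_u)$. Denote its laws under $w$ and $w'$ by $T_w$ and $T_{w'}$.

We first show that level $s$ carries little information beyond $T$. Delete from (12) the factors whose pairs are not heavy. What remains is a probability density which depends on $\theta$ only through $T(\theta)$. Expand the difference between (12) and this density, and average over $w$. The result is a combination of distinct monomials in the signs, each of which involves a pair that is not heavy. The coefficient of $\prod_{u\in A}\omega_{u,b_u}$ is $w\{\theta_u=b_u\text{ for all }u\in A\}$.

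Each coefficient is thus at most $\tau$, and the coefficients sum to at most $2^K$. The monomials are orthonormal under the uniform law. The averaged difference therefore has $L^2$ norm, and hence $L^1$ norm, at most $(\tau2^K)^{1/2}=2^{-K}$. The same holds for $w'$, so

$$\delta_s\le\|T_w-T_{w'}\|+2\cdot2^{-K}. \tag{15}$$

We next show that $T$ can be recovered from the cell of a point of level $s+1$. For a pair $(u,b)$ and a child $u'$ of $u$, let $b_{u'}$ be the value which $b$ induces at $u'$. For $\omega\in\Omega_{s+1}$, let $\hat T(\omega)$ be the set of heavy pairs $(u,b)$ such that
$$\omega_{u',b_{u'}}=1\quad\text{for every child }u'\text{ of }u\text{ with }(u',b_{u'})\in Q .$$
This function is constant on the cells of $\mathcal P$. It depends on $w$ and $w'$, but it is used only in the proof.

Fix $\theta$, and draw $\omega$ from $P^\theta_{s+1}$ independently of $Q$. Certainly $T(\theta)\subset\hat T(\omega)$. Let $(u,b)$ be heavy, with $b\ne\theta_u$. More than $B/2$ children $u'$ have $b_{u'}\ne\theta_{u'}$, and for these the coordinates $\omega_{u',b_{u'}}$ are independent fair signs. Let $J$ be the set of these children at which the sign is $-1$.

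If $(u,b)\in\hat T(\omega)$, none of the clues $(u',b_{u'})$ with $u'\in J$ belongs to $Q$. Since $(u,b)$ is heavy, one of the two populations gives each of these clues mass at least $8^{-s-1}\tau/n\ge\tau^2/n$. As $\lfloor n/2\rfloor\ge n/3$, we obtain
$$P\{(u,b)\in\hat T\}\le Ee^{-|J|\tau^2/3}\le\Big(\frac{1+e^{-\tau^2/3}}2\Big)^{B/2}\le e^{-B\tau^2/24}.$$
Here $B\tau^2=2^{14K}$. Adding over the heavy pairs gives
$$P\{\hat T\ne T(\theta)\}\le2K\,8^K\exp(-2^{14K}/24)\le2^{-K}.$$

This holds for every $\theta$. Hence, on average over $Q$, the law of $\hat T$ under $P^w_{s+1}$ is within $2\cdot2^{-K}$ of $T_w$, and similarly for $w'$. Since $\hat T$ is constant on cells, the left side of (14) is at least $\|T_w-T_{w'}\|-4\cdot2^{-K}$. With (15), this proves (14).

Now add (14) over $s$ and compare with (13). We have $\delta_S\le2$, $2\eta\le1/S$ and $\sum_{s\ge1}6\cdot2^{-K_s}\le1$. Therefore

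$$\|F-G\|-E\|F-G\|_{\mathcal P}\le4/S . \tag{16}$$

It remains to allow for the estimation of the cell probabilities. Since $E|Q|\le n\eta\le K_S$, we have $|Q|\le SK_S$ except with probability at most $1/S$. When this bound holds, $\mathcal P$ has $\kappa\le1+S2^{SK_S}$ cells. The cell frequencies of at least $n/2$ observations then have expected $L^1$ error at most $(2\kappa/n)^{1/2}$, which is at most $1/S$ by (11).

Apply (2) to the distributions of the cell, conditionally on $Q$. The excess of our procedure over the best procedure constant on cells is at most $2/S$ when $|Q|\le SK_S$, and at most $2$ in any case. With (16), the whole excess is at most
$$\frac12\cdot\frac4S+\frac2S+\frac2S=\frac6S\le\frac{66}{\log^*n}.$$
This proves (a).

*A single class.* Place the classes $\mathcal F_i$ given by (a) for sample sizes $n_1,n_2,\dots$ on disjoint sets, which we call blocks. Let $\mathcal F$ consist of the distributions whose restriction to block $i$ is $\varepsilon_iF_i$ for some $F_i\in\mathcal F_i$, with the remaining mass on one further point. Take
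$$\varepsilon_1=\tfrac12,\qquad\varepsilon_{i+1}=\frac{\varepsilon_i}{2\log^*n_i},\qquad N_i=\frac{2n_i}{\varepsilon_i}.$$
Let $\kappa_i$ be the number of points in the blocks before the $i$th. Choose the $n_i$ successively, each so large that
$$N_i\le n_i^2,\qquad 2(\kappa_i/N_i)^{1/2}\le\varepsilon_i/\log^*n_i .$$
The class is convex. It is totally bounded because the blocks are finite and their masses are summable.

In a sample of size $N_i$, the number of observations in block $i$ has mean $2n_i$. By Chebyshev's inequality, it lies between $n_i$ and $4n_i$ except with probability at most $2/n_i$. Holding the other blocks fixed and using Lemma 2, we obtain
$$R_{N_i}(\mathcal F)\ge\tfrac12\varepsilon_iR_{4n_i}(\mathcal F_i)\ge\varepsilon_i/512 .$$

The excess (1) is a sum over the blocks. On the earlier blocks, substitute the observed frequencies; this costs at most $\varepsilon_i/\log^*n_i$. On block $i$, use the procedure of (a) if both samples have at least $n_i$ observations there; this costs at most $\varepsilon_i(66/\log^*n_i+8/n_i)$. The later blocks cost at most $2\sum_{p>i}\varepsilon_p\le2\varepsilon_i/\log^*n_i$, whatever is done on them. Thus
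$$D_{N_i,N_i}\le77\,\varepsilon_i/\log^*n_i .$$
Since $\log^*N_i\le\log^*n_i+1$, this proves (b). ∎

Theorems 6 and 10 together answer question (iii). For all sufficiently large $n$,
$$c\log^*n\ \le\ \sup_{\mathcal F}\frac{R_n(\mathcal F)}{D_{n,n}(\mathcal F)}\ \le\ C\log^*n ,$$
where the supremum is over all convex classes of densities with more than one member.
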